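# Static Leader-following Consensus of Unstable Linear Systems over Jointly Connected Networks Can Require Superexponentially Precise Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu, and Huang showed that a static gain achieves leader-following consensus over jointly connected undirected networks when the instability of the agents is below a bound that depends only on the network. Their dwell-time assumption requires links that change together to do so at exactly the same instant. We show that this requirement is essential, for networks with at least five followers and connectivity windows of at least two dwell times. If links may switch late by any fixed amount, no positive bound independent of the agents remains. For a chain of $n$ integrators shifted by $a$, the admissible $a$ is then of exact order $1/n$. Next, fix a positive instability below their bound, and let their contraction parameter be at least $1/\sqrt2$. We prove that the largest timing error tolerable for all controllable agents of order $n$ is $n^{-\Theta(n)}$. Both results also hold for output-based distributed observers.

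## I. Introduction

Joint connectivity, introduced in [2], allows a network to be disconnected at every instant. Under this condition, static feedback achieves consensus of marginally stable linear agents [3]. Wang, Zhu, and Feng [4] admitted exponentially unstable agents in the leaderless problem. Chen, Liu, and Huang [1] did the same for the leader-following problem and its dual, under the condition

$$\lambda_{\max}(A)<-\frac{\ln\delta}{T_c}.\tag{1}$$

Here $T_c$ bounds the length of a connectivity window, and $\delta$ bounds a product of projections over that window. Condition (1) does not involve the order of the agents, their input matrix, or the dwell time. Later work treats unstable systems by assuming that the coupling commutes with $A$ [5], or by gating the links [6].

Since the dwell time is absent from (1), one may hope to require only that each individual link switch slowly. This would cover the common situation in which one link is established slightly before another is released. We determine how far the result of [1] extends in this direction.

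First, we construct a network on which (1) would allow any instability, except that one link per window may be released slightly late. On this network, every static gain fails for certain agents with arbitrarily small instability. Second, for $\delta\ge1/\sqrt2$ and any fixed positive instability satisfying (1), we show that $\Theta(n\log n)$ bits of timing precision are necessary and sufficient in the worst case over agents of order $n$. The constructions use five followers and two switching intervals per window.

The closest earlier obstruction is due to Chitour and Sigalotti [7]. For a planar system whose input is multiplied by a persistently exciting signal of small duty ratio, they showed that sufficiently large instability defeats every gain. Their signals may chatter arbitrarily fast. Here every link switches slowly, the instability may be arbitrarily small, and the dependence on the order is quantified. The mechanism is a form of peaking [8], and the main task is to show that no choice of gain avoids it.

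Section II formulates the problem. Sections III and IV state and prove the results. Section V treats the dual problem, Section VI gives an example, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\rho$ is the spectral radius, and $\lambda_{\max}$ is the largest real part of an eigenvalue. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$. Between matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order. A combination $\sum c_iM_i$ is absolutely convex if $\sum|c_i|\le1$.

## II. Problem Formulation

Consider a leader $\dot x_0=Ax_0$ and $N$ followers

$$\dot x_i=Ax_i+Bu_i,\qquad u_i=K\sum_{j\in\mathcal N_i(t)}(x_j-x_i),$$

where $x_i\in\mathbb R^n$ and $\mathcal N_i(t)\subset\{0,\dots,N\}$ is the set of nodes linked to $i$. Links between followers are undirected. The stacked error $x=\mathrm{col}(x_1-x_0,\dots,x_N-x_0)$ satisfies

$$\dot x=(I_N\otimes A-H(t)\otimes BK)x.\tag{2}$$

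The matrix $H$ is the sum of $(e_i-e_j)(e_i-e_j)^T$ over the links $\{i,j\}$, with $e_0=0$. Thus $0\preceq H\preceq2NI$. Let $\lambda_H>0$ be the least nonzero eigenvalue of $H$ over the finitely many graphs on $\{0,\dots,N\}$.

We measure time in units of the dwell time. A *nominal network* has instants $0=t_0<t_1<\cdots$ with $t_{j+1}-t_j\ge1$, and $H(t)=H_j$ on $[t_j,t_{j+1})$. Consecutive graphs may coincide. Let $P_j$ be the orthogonal projection onto $\ker H_j$, and fix $0\le\delta<1$. The setting of [1] is as follows.

**Assumption 1.** The intervals $[t_j,t_{j+1})$ are grouped into consecutive *windows* of length at most $T_c$. In each window, the union graph is connected and the time-ordered product of the $P_j$ has norm at most $\delta$.

For $0\le\varepsilon\le1/2$, let $\mathcal S(\delta,\varepsilon)$ consist of the networks obtained from such nominal networks by letting each link that is due to change at $t_j$ do so at its own time in $[t_j,t_j+\varepsilon]$. Both ends of a link still switch together, and each link keeps its state for a time of at least $1-\varepsilon$.

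**Problem 1.** Find $K$ such that, for every network in $\mathcal S(\delta,\varepsilon)$, all solutions of (2) converge to zero exponentially.

The design in [1] depends on the network only through $N$, $T_c$, $\delta$, and the dwell time. It therefore addresses Problem 1 with $\varepsilon=0$.

Our constructions use the following assumption.

**Assumption 2.** $N\ge5$ and $T_c\ge2$.

They also use the controllable pair

$$A=aI_n+J,\qquad B=\mathrm{col}(0,\dots,0,1),\qquad a>0,\tag{3}$$

where $J$ has ones on the superdiagonal and zeros elsewhere. For this pair, write $K=[k_n\ \cdots\ k_1]$ and $\kappa=\sum_j|k_j|$.

## III. Statement of Main Results

**Theorem 1.** Let Assumption 2 hold and $0<\varepsilon\le1/2$.

1. There is a single network in $\mathcal S(0,\varepsilon)$ on which (2) has an unbounded solution for every gain $K$ and every pair (3) with
$$(n-1)a\ge\max\{3\cdot10^4,\ 1/\varepsilon\}.\tag{4}$$
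2. There is $c_0>0$, depending only on $N$ and $T_c$, such that Problem 1 is solvable for (3), for every $\delta$, whenever $na\le c_0$.

**Remark 1.** The network in part 1 has at most three constant pieces per window, and the product of the projections over these pieces is zero. It meets every hypothesis of [1], with arbitrarily small $\delta$, except for a positive lower bound on the time between switchings of different links. Hence neither a dwell time for each link nor an average dwell time can replace that hypothesis, even if the right side of (1) is lowered to any positive number.

**Theorem 2.** Let Assumption 2 hold, and fix $1/\sqrt2\le\delta<1$ and $0<a<-\ln\delta/T_c$. Let $\varepsilon_n$ be the supremum of those $\varepsilon$ for which Problem 1 is solvable for every controllable pair of order $n$, with any number of inputs, satisfying $\lambda_{\max}(A)\le a$. Then, for all sufficiently large $n$,

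$$n^{-3n}\le\varepsilon_n\le n^{-an/600}.\tag{5}$$

Moreover, for all sufficiently large $n$, every gain solving Problem 1 for (3) satisfies $\kappa\ge n^{an/300}$, even when $\varepsilon=0$.

**Remark 2.** The network parameters of the example in [1], namely $N=8$, $\delta=0.863$, and a window of two dwell times, lie in the range of Theorem 2.

## IV. Proof of Main Results

### A. Reduction to a Set of $n\times n$ Matrices

Let $\mathcal W$ be a family of windows, possibly with late links at their interior switching instants. A *block* is a finite concatenation of members of $\mathcal W$, each with its followers relabeled arbitrarily. We say that $K$ *withstands* $\mathcal W$ if the transition matrix of (2) over every block has spectral radius at most one.

Blocks can be repeated periodically. Hence a solution of Problem 1 withstands every family of windows allowed in $\mathcal S(\delta,\varepsilon)$.

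The next lemma combines relabeling with passage to the absolutely convex hull, a standard device for joint spectral radii [9].

**Lemma 1.** Suppose that $K$ withstands $\mathcal W$. There is a set $\mathcal M\subset\mathbb R^{n\times n}$, closed under products, absolutely convex combinations, and limits, on which $\rho\le1$. It contains

$$\tfrac12(q^T\otimes I_n)\,\Phi\,(p\otimes I_n)\tag{6}$$

whenever $\Phi$ is the transition matrix of a block and $p,q$ are convex combinations of the vectors $e_i-e_j$, $1\le i\ne j\le N$.

*Proof:* Let $\mathcal T$ consist of the matrices $(\Pi\otimes I_n)\Phi$, where $\Pi$ is a permutation matrix and $\Phi$ belongs to a block. Conjugation by $\Pi\otimes I_n$ relabels a block. Therefore $\mathcal T$ is closed under products, and the $N!$-th power of each $Y\in\mathcal T$ is the transition matrix of a block. Thus $\rho(Y)\le1$ and $|\operatorname{tr}Y|\le Nn$.

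The closed absolutely convex hull $\mathcal C$ of $\mathcal T$ is closed under products and obeys the same trace bound. For $Y\in\mathcal C$ with eigenvalues $\lambda_i$, the function $\sum_{r\ge0}z^r\operatorname{tr}Y^r=\sum_i(1-z\lambda_i)^{-1}$ therefore has no pole in $|z|<1$. Hence $\rho(Y)\le1$.

Put $v=e_1-e_2$ and $\mathcal M=\{M:\frac12vv^T\otimes M\in\mathcal C\}$. Since $\frac12vv^T$ is a nonzero projection, $\mathcal M$ inherits the closure properties and the bound on $\rho$.

Finally, $vv^T=I-\Pi_{12}$, where $\Pi_{12}$ exchanges $e_1$ and $e_2$. It follows that $\frac12pv^T$ and $\frac12vq^T$ are absolutely convex combinations of permutation matrices. Thus $(\frac12vq^T\otimes I_n)\Phi(\frac12pv^T\otimes I_n)\in\mathcal C$, which gives (6). $\square$

### B. Construction of Three Windows

In this subsection, $(A,B)$ is the pair (3), and $K$ withstands a family containing the star windows below and any other window being used. Followers $5,\dots,N$ are always linked to the leader. Scalar factors $\mathrm e^{at}\ge1$ may be removed from members of $\mathcal M$ by absolute convexity.

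**Star windows.** Every follower is linked only to the leader, for a time in $[1,2]$. Here $H=I$ and the projection is zero. Concatenating these windows and taking $p=q=e_1-e_2$ gives

$$\mathrm e^{(A-BK)t}\in\mathcal M,\qquad t\ge1.\tag{7}$$

Hence the eigenvalues of $J-BK$ have real parts at most $-a$. A real monic polynomial with roots in the closed left half-plane has nonnegative coefficients, so

$$s^n+\sum_{j=1}^nk_js^{n-j}=\sum_{i=0}^nb_i(s+a)^{n-i},\qquad b_0=1,\quad b_i\ge0.\tag{8}$$

Comparing coefficients gives

$$k_j>0,\qquad k_1=na+b_1\ge na,\qquad k_2\ge\tfrac12(n-1)a\,k_1.\tag{9}$$

In particular, the function

$$g(t)=K\mathrm e^{Jt}B=\sum_{j=1}^n\frac{k_jt^{j-1}}{(j-1)!}$$

is positive and nondecreasing for $t\ge0$.

**Handover windows.** Use the links $\{3,5\},\{0,4\}$ for one time unit, and then $\{1,5\},\{0,2\}$ for one time unit. The two kernels are $\mathrm{span}(e_1,e_2)$ and $\mathrm{span}(e_3,e_4)$, so the product of the projections is zero. Now release $\{3,5\}$ late by a time $h\in(0,\varepsilon]$. During the overlap the kernel is $\mathrm{span}(e_4)$, so the product remains zero.

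**Lemma 2.** If $hg(h)\le1/20$, the handover window with delay $h$ yields a matrix $M_h\in\mathcal M$ with

$$M_h\ge\tfrac18k_1h^2BK\mathrm e^J.\tag{10}$$

Consequently,

$$k_1h^2g(1)\le8.\tag{11}$$

If $k_1\ge320$ and $h$ is the largest number in $(0,\varepsilon]$ with $hg(h)\le1/20$, then also

$$k_1h\ge\min\{k_1\varepsilon,\ 1/40\}.\tag{12}$$

*Proof:* Take $p=e_1-e_2$ and $q=e_3-e_4$, and let $H'$ be the matrix during the overlap. Since $p$ lies in the first kernel and $q$ in the last, Lemma 1 gives $M_h=\frac12\mathrm e^{J(1-h)}X\mathrm e^J\in\mathcal M$, where

$$X=(q^T\otimes I_n)\,\mathrm e^{(I\otimes J-H'\otimes BK)h}\,(p\otimes I_n).$$

The followers $1,5,3$, in this order, form a diagonal block of $H'$:

$$H_*=\begin{bmatrix}1&-1&0\\-1&3&-1\\0&-1&1\end{bmatrix},\qquad\|H_*\|=2+\sqrt3<4.$$

Thus $\gamma_j:=q^T(H')^jp=(H_*^j)_{31}$ satisfies $\gamma_0=\gamma_1=0$ and $\gamma_2=1$. The first and last columns of $H_*$ have norm $\sqrt2$, so $|\gamma_j|\le2\cdot4^{j-2}$ for $j\ge2$.

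Iterating the variation of constants formula gives

$$X=\sum_{j\ge2}(-1)^j\gamma_jD_j,\qquad D_j=\big[(\mathrm e^{J\cdot}B)*g^{*(j-1)}*(K\mathrm e^{J\cdot})\big](h),$$

where $*$ denotes convolution. All factors in $D_j$ are nonnegative. On $[0,h]$ we have $(g*g)(t)\le tg(t)^2\le g(t)/20$, so $D_{j+1}\le D_j/20$. Since $\mathrm e^{Jt}\ge I$ and $g\ge k_1$,

$$X\ge\Big(1-2\sum_{i\ge1}5^{-i}\Big)D_2=\tfrac12D_2\ge\tfrac14k_1h^2BK.$$

This proves (10). The spectral radius is monotone on nonnegative matrices, and $\rho(BK\mathrm e^J)=g(1)$. Hence $\rho(M_h)\le1$ gives (11).

Inequality (12) is immediate if $h=\varepsilon$. Otherwise,

$$\tfrac1{20}=hg(h)\le k_1h+h^2g(1)\le k_1h+8/k_1\le k_1h+\tfrac1{40}.\qquad\square$$

**Storage window.** Use the links $\{1,3\},\{2,4\}$ for one time unit, and then $\{0,3\},\{0,4\}$ for one time unit, without delays. The kernels are $\mathrm{span}(e_1+e_3,e_2+e_4)$ and $\mathrm{span}(e_1,e_2)$. The product of the projections has norm $1/\sqrt2$.

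Taking $p=\frac12(e_1-e_2+e_3-e_4)$ and $q=e_1-e_2$ gives $\frac12\mathrm e^{2J}\in\mathcal M$. Thus the open-loop dynamics can act for a long time, at a cost of one half per window. Since $\sum_{l\ge1}(2\mathrm e^{-2})^l<1$,

$$\Sigma:=\sum_{l\ge1}\mathrm e^{-2l}\mathrm e^{2lJ}\in\mathcal M.$$

The entries of $\mathrm e^{Jt}$ are nondecreasing. Comparison with $(I-J)^{-1}=\int_0^\infty\mathrm e^{-t}\mathrm e^{Jt}dt$ on intervals of length two gives $\frac17(I-J)^{-1}\le\Sigma\le2(I-J)^{-1}$. As $KJ^{j-1}B=k_j$, it follows that

$$K\Sigma B\ge\kappa/7,\qquad0\le K\Sigma J^iB\le2\kappa\quad(i\ge0).\tag{13}$$

The star and storage windows, which have no timing errors, already force a very large gain.

**Lemma 3.** Fix $0<a\le1$ and put $d=\lfloor na/64\rfloor$. For all sufficiently large $n$, every $K$ that withstands the family of star and storage windows satisfies

$$\frac\kappa{k_1}\ge\frac{(d!)^{1/4}}{3n}.$$

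*Proof:* See the Appendix. $\square$

### C. Design of the Feedback Gain Matrix

The positive results use the classical parametric Lyapunov design; see [10]. Let $(A,B)$ be controllable, with the real parts of all eigenvalues of $A$ in $[0,a]$. For $\alpha>0$, the equation

$$(A+\alpha I)W+W(A+\alpha I)^T=BB^T$$

has a positive definite solution. After the change of coordinates $W^{-1/2}$,

$$A+A^T=BB^T-2\alpha I.\tag{14}$$

We take $K=\mu B^T$ in these coordinates. The next estimate adapts the Schur-form argument of Van Loan [11].

**Lemma 4.** Let $A$ have order at most $n$, and put $\beta=2(a+\alpha)$. Under (14), $\|BB^T\|\le n\beta$, and for every $\eta>0$,

$$\|\mathrm e^{At}\|\le\Gamma\mathrm e^{(a+\eta)t}\quad(t\ge0),\qquad\Gamma=(1+\beta/\eta)^{n-1}.$$

*Proof:* In a unitary Schur basis, $A=D+R$, with $D$ diagonal and $R$ strictly upper triangular. By (14), the positive semidefinite matrix $BB^T$ has diagonal entries at most $\beta$ and strictly upper part $R$. Hence $\|BB^T\|\le n\beta$ and $|R_{ij}|\le\beta$.

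Let $O$ be the strictly upper triangular matrix of ones. By variation of constants, the moduli of the entries of $\mathrm e^{At}$ are bounded by those of

$$\mathrm e^{at}\mathrm e^{\beta Ot}\le\mathrm e^{(a+\eta)t}\sum_{j\ge0}(\beta O/\eta)^j.$$

The row and column sums of $O^j$ are at most $\binom{n-1}j$. The last sum therefore has norm at most $\Gamma$. $\square$

### D. Proof of Theorem 1

*Part 1.* Let $\mathcal W$ consist of the star windows and all handover windows with delay at most $\varepsilon$. Suppose that (4) holds and $K$ withstands $\mathcal W$. By (9), $k_1\ge\max\{320,1/\varepsilon\}$, so (12) gives $k_1h\ge1/40$. Then (9) and (11) yield the contradiction

$$15000\le\frac{k_2}{k_1}\le\frac{g(1)}{k_1}\le\frac8{(k_1h)^2}\le12800.$$

Thus every triple $(n,a,K)$ satisfying (4) has a block with spectral radius greater than one. By continuity, that radius stays above a constant greater than one on a compact neighborhood of $(a,K)$. Countably many such neighborhoods cover all the triples. List them so that each occurs infinitely often.

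Build the network in stages. At stage $l$, append enough copies of the $l$-th block that the transition matrix from time zero has norm at least $l$ throughout the $l$-th neighborhood. This is possible because the transition matrix of the part already built has a uniformly bounded inverse on that compact set. For every triple, the resulting transition matrix is unbounded in time, and hence so is one of its columns.

*Part 2.* Normalize (3) as in (14), with $\alpha=a$. All eigenvalues of $A_0=A-BB^T=-A^T-2aI$ equal $-3a$. By the matrix determinant lemma,

$$G(s):=B^T(sI-A_0)^{-1}B=1-\Big(\frac{s-a}{s+3a}\Big)^n.$$

Since $|1-w^n|\le n|1-w|$ for $|w|\le1$, we have $|sG(s)|\le4na$ on the imaginary axis.

Put $y=(I\otimes B^T)x$. With $K=\mu B^T$, system (2) becomes

$$\dot x=(I\otimes A_0)x+(I\otimes B)(I-\mu H)y.$$

Write $\|\cdot\|_t$ for the $L^2[0,t]$ norm. Plancherel's theorem and causality give

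$$\|\dot y\|_t\le4na(1+2N\mu)\|y\|_t+C\|x(0)\|,\tag{15}$$

where $C$ does not depend on $t$ or on the network.

Each nominal graph is present for a time of at least $1/2$. Hence $\int H\,dt\succeq\frac12\lambda_HI$ over each window. Let $y_0$ be the constant function equal to $y$ at the start of a window. In the $L^2$ norm on that window,

$$\|y-y_0\|\le T_c\|\dot y\|,\qquad\|y_0\|^2\le(2T_c/\lambda_H)\|H^{1/2}y_0\|^2.$$

Combining these with $H\preceq2NI$ and summing over windows gives a constant $\mu=\mu(N,T_c)$ such that

$$\|y\|_t^2\le\mu\big(\|H^{1/2}y\|_t^2+\|\dot y\|_t^2\big)\tag{16}$$

at every window endpoint $t$. Use this $\mu$ in the gain, and define $c_0$ by $2\mu\,[4c_0(1+2N\mu)]^2=1/2$. For $na\le c_0$, inequalities (15) and (16) give

$$\|y\|_t^2\le2\mu\|H^{1/2}y\|_t^2+4\mu C^2\|x(0)\|^2.$$

By (14), $\frac d{dt}\|x\|^2=-2a\|x\|^2+\|y\|^2-2\mu y^THy$. Integration yields

$$2a\int_0^\infty\|x\|^2dt\le(1+4\mu C^2)\|x(0)\|^2.$$

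The same bound holds from every window endpoint and, with a larger constant, from every initial time. For a linear system with bounded coefficients, such a uniform bound implies exponential stability [12]. $\square$

### E. Proof of Theorem 2

*Upper bound and gain bound.* The hypotheses give $a<1$ and allow all three types of windows. Suppose that $K$ solves Problem 1 for (3), with $n$ large. Lemma 3 and Stirling's formula give

$$\kappa/k_1\ge n^{(a/256-o(1))n}.\tag{17}$$

Since $k_1\ge na\ge320$, this proves the gain bound.

If $\varepsilon>0$, choose $h$ as in (12), so that $k_1h\ge\varepsilon/40$. By (10) and (13),

$$1\ge\rho(M_h\Sigma)\ge\tfrac18k_1h^2K\Sigma B\ge\frac{(k_1h)^2}{56}\,\frac\kappa{k_1}\ge\Big(\frac\varepsilon{300}\Big)^2\frac\kappa{k_1}.$$

With (17), this gives $\varepsilon\le n^{-(a/512-o(1))n}$, and hence the upper bound in (5).

*Lower bound.* As in [1] and [4], we compare the dynamics with a product of projections. The estimates must now be uniform over all agents of order $n$.

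Block-diagonalize $A$ into a Hurwitz block and a block whose eigenvalues have real parts in $[0,a]$. Let $K$ vanish on the Hurwitz block. The errors in that block decay exponentially once the other errors do, so it suffices to treat the second block.

Define $\eta>0$ by $a+2\eta=-\ln\delta/T_c$, and take

$$\alpha=2n\ln n,\qquad\mu=1/\lambda_H,\qquad\varepsilon=n^{-3n}.$$

Then $\Gamma=n^{(1+o(1))n}$ in Lemma 4. For $\lambda\ge\lambda_H$, (14) shows that the symmetric part of $A-\lambda BK$ is at most $-\alpha I$. Diagonalizing $H_j$ therefore gives

$$\big\|\mathrm e^{(I\otimes A-H_j\otimes BK)t}-P_j\otimes\mathrm e^{At}\big\|\le\mathrm e^{-\alpha t}.\tag{18}$$

Let $\Xi_j$ be the actual transition matrix over $[t_j,t_{j+1}]$, and put $\Psi_j=P_j\otimes\mathrm e^{A(t_{j+1}-t_j)}$. We use three estimates.

- The actual and nominal generators differ only on $[t_j,t_j+\varepsilon]$, and there by at most $2N\mu n\beta$ in norm.
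- The symmetric part of the actual generator is at most $\frac12n\beta I$. For large $n$, its transition matrices on that short interval have norm at most $2$.
- By (18) and Lemma 4, nominal transition matrices within $[t_j,t_{j+1}]$ have norm at most $2\Gamma\mathrm e^{(a+\eta)T_c}$.

Variation of constants and (18) now give

$$\|\Xi_j-\Psi_j\|\le\Delta:=\mathrm e^{-\alpha}+8N\mu\,\mathrm e^{(a+\eta)T_c}\,n\beta\Gamma\varepsilon.$$

The interval $[t_i,t_j]$ contains at least $(t_j-t_i)/T_c-2$ complete windows. With $\Gamma'=\Gamma/\delta^2$, it follows that

$$\|\Psi_{j-1}\cdots\Psi_i\|\le\Gamma'\mathrm e^{-\eta(t_j-t_i)}\le\Gamma'\mathrm e^{-\eta(j-i)}.$$

Hence

$$\|x(t_j)\|\le z_j:=\Gamma'\mathrm e^{-\eta j}\|x(0)\|+\Gamma'\Delta\sum_{i<j}\mathrm e^{-\eta(j-1-i)}\|x(t_i)\|,$$

and $z_{j+1}\le(\mathrm e^{-\eta}+\Gamma'\Delta)z_j$. Our choices give $\Gamma'\Delta\le n^{-(1-o(1))n}$. The factor is therefore below one once $n$ exceeds a number depending only on $N,T_c,\delta,a$. Growth within each interval is uniformly bounded, so $x$ decays exponentially. $\square$

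## V. Dual Problem

For a leader with output $Cx_0$, the distributed observer of [1] is

$$\dot{\hat x}_i=A\hat x_i+LC\sum_{j\in\mathcal N_i(t)}(\hat x_j-\hat x_i),\qquad\hat x_0=x_0.$$

Its error system is (2) with $LC$ in place of $BK$.

**Theorem 3.** Theorems 1 and 2 hold for this observer, with observable pairs in place of controllable pairs, the transposes of (3) as the system and output matrices, and $L=K^T$.

*Proof:* For the pair (3), define $Q$ by $QA^jB=(A^T)^jK^T$ for $0\le j<n$. The Cayley–Hamilton theorem gives $QA=A^TQ$. Also $QB=K^T$ and $B^TQ=K$, so $QBK=K^TB^TQ$.

If $k_n\ne0$, then $(K,A)$ is observable and $Q$ is invertible. The two error systems are then similar through $I\otimes Q$ on every network. If $k_n=0$, both retain an open-loop mode $\mathrm e^{at}$ on every network. All statements about (3) follow.

The proof of the lower bound in (5) uses only norms and symmetric parts that are unchanged when $A$ and $BK$ are transposed, and it applies from every $t_i$. The Hurwitz block now supplies an exponentially decaying input to the other block, which preserves exponential convergence. $\square$

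## VI. Example

The sensitivity of large gains is visible already for $n=2$. Fix $a>0$ in (3) and take $K=[\omega^2\ \ 2\omega]$. For each $\lambda>0$, we have $\mathrm e^{(A-\lambda BK)t}\to0$ uniformly on $[1,T_c]$ as $\omega\to\infty$. These gains therefore give arbitrarily fast consensus on $\mathcal S(0,0)$.

Now let $\omega\ge10^4$ and $h=2\omega^{-3/2}$. Since $g(t)=2\omega+\omega^2t$,

$$hg(h)=4\omega^{-1/2}+4\omega^{-1}<\tfrac1{20},\qquad k_1h^2g(1)>8.$$

By Lemma 2, some periodic network of star and relabeled handover windows has an exponentially growing error. In this network, at most one link per window is late, and only by $h$.

## VII. Conclusions

The instability bound of [1] is independent of the agents only because switching is assumed to be exact. Under Assumption 2, any fixed timing error removes every such bound. In the range of Theorem 2, retaining a fixed positive instability requires a timing error of $n^{-\Theta(n)}$.

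The results concern constant gains of the form used in [1], and do not exclude dynamic or nonlinear protocols. The constants in the two exponents of (5) do not match. The order $1/n$ in Theorem 1 is sharp for the family (3), but other agents may tolerate less.

## Appendix: Proof of Lemma 3

Put $F=J-BK$, with eigenvalues $s_1,\dots,s_n$, and define

$$f(s)=1+\sum_{j=1}^nk_js^{-j}=\prod_{i=1}^n\Big(1-\frac{s_i}s\Big),\qquad\theta(t)=\operatorname{tr}\big[\Sigma(\mathrm e^{Jt}-\mathrm e^{Ft})\big].$$

For $t\ge1$, (7) gives $\Sigma\mathrm e^{Ft}\in\mathcal M$. The matrix $\Sigma\mathrm e^{Jt}$ is triangular with diagonal entries in $(0,1)$. Hence

$$|\theta(t)|\le2n,\qquad t\ge1.\tag{19}$$

By the Sherman–Morrison formula, and because $\Sigma$ commutes with $J$, the Laplace transform of $\theta$ is

$$U(s)=\frac{V(s)}{f(s)},\qquad V(s)=K\Sigma(sI-J)^{-2}B=\sum_{i\ge0}\frac{(i+1)K\Sigma J^iB}{s^{i+2}}.$$

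By (13),

$$V(4)\ge\frac\kappa{112},\qquad|V(s)|\le\frac{2\kappa}{(|s|-1)^2}\le\frac{8\kappa}{|s|^2}\quad(|s|\ge2).\tag{20}$$

We estimate $\Omega=\int_0^1\mathrm e^{-2t}|\theta(t)|\,dt$ from both sides. Throughout, $n$ is large enough that $d\ge1$, so $\kappa\ge na\ge64$.

**Step 1: Lower bound.** By (8), $f(s)=(1+a/s)^n\sum_ib_i(s+a)^{-i}$. The sum is nonincreasing for $s>0$, so

$$\frac{f(3)}{f(4)}\ge\Big(1+\frac a{15}\Big)^n\ge\mathrm e^{na/16}.$$

Put $Z=\kappa/f(3)$. Since $f(3)\le1+\kappa/3$, we have $Z\ge1$. As $f$ is decreasing, (20) gives

$$|U|\le2Z\ \text{ on }[2,3],\qquad U(4)\ge Z\mathrm e^{na/16}/112.\tag{21}$$

Let $U_1(s)=\int_0^1\mathrm e^{-st}\theta(t)\,dt$. On $[2,4]$, we have $|U-U_1|\le n$ by (19), and every derivative of $U_1$ is bounded in modulus by $\Omega$.

Suppose that $\Omega\le d!$. The Taylor polynomial $\pi$ of $U_1$ at $3$, of degree at most $d-1$, then satisfies $|U-\pi|\le n+1$ on $[2,4]$. In particular, $|\pi|\le(n+3)Z$ on $[2,3]$.

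By Chebyshev's extremal inequality, a polynomial of degree at most $m$ bounded by one on $[-1,1]$ has modulus at most $T_m(3)\le6^m$ at $3$. Applying it in the variable $2s-5$ gives

$$U(4)\le6^{d-1}(n+3)Z+n+1\le6^d(n+3)Z\le\mathrm e^{na/32}(n+3)Z.$$

This contradicts (21) once $\mathrm e^{na/32}>112(n+3)$. Hence $\Omega>d!$ for all sufficiently large $n$.

**Step 2: Upper bound.** Let $\operatorname{Re}s\ge1$. For a real root $s_i$, we have $|s|/|s-s_i|\le1$. For a conjugate pair $s_i,\bar s_i$ with imaginary parts $\pm\nu$,

$$\frac{|s|^2}{|s-s_i|\,|s-\bar s_i|}\le\frac{|s|^2}{|s^2+\nu^2|}\le1+\nu^2\le|1-s_i|^2.$$

Therefore

$$1/|\tilde f(s)|\le\tilde f(1)\tag{22}$$

for every product $\tilde f$ of factors of $f$ over a conjugation-invariant collection of roots.

Let $s_1$ have the smallest real part, and put $r=f(1)/|1-s_1|\ge1$. Since $\sum_is_i=-k_1$ and $f(1)=1+\kappa$, we have $r\le2n\kappa/k_1$. We claim that

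$$\frac{f(1)}{|sf(s)|}\le r^4.\tag{23}$$

If $s_1$ is real, remove its factor from $f$ to obtain $\tilde f$, with $\tilde f(1)=r$. By (22), the left side of (23) equals

$$\frac{1-s_1}{|s-s_1|}\cdot\frac r{|\tilde f(s)|}\le r^2.$$

If $s_1$ is not real, then $r\ge|1-\bar s_1|$, so $f(1)\le r^2$. Applying (22) to $f$ bounds the left side of (23) by $f(1)^2\le r^4$. This proves the claim.

By (20) and (23), $|U(s)|\le8r^4/|s|$ on $\operatorname{Re}s=2$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\Omega^2\le\int_0^\infty\mathrm e^{-4t}\theta(t)^2dt\le\frac{64r^8}{2\pi}\int_{-\infty}^\infty\frac{d\omega}{4+\omega^2}=16r^8.$$

Together with Step 1, this yields $d!<4(2n\kappa/k_1)^4$, which implies the lemma. $\square$
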